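\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pb}{\mathbf{P}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sign}{\mathop{\rm sign}\nolimits}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\adh}{\overline}

\begin{document}

\title{Efficient Location of a Zero or a Pole\\
of an Unknown Poisson Intensity:\\
a Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process on $[0,T]$ is observed $n$ times. At an unknown point
$\theta$ its intensity has a zero or a pole of order $p$, where $0<|p|<1$.
When the shape of the intensity is completely known and is a power plus a
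H\"older function, Dachian found the optimal rate $n^{1/(p+1)}$ and the
optimal limit risk for estimating $\theta$. We construct one estimator which
attains them for all these shapes without knowing the shape, or even the sign
of $p$. It has the limit law and the limit moments of the Bayesian estimators.
We then determine how far this extends to intensities which are only
measurable and regularly varying. For a pole it extends to all of them. For a
zero it extends to a class defined by a family of remainder bounds if and only
if these bounds have a common majorant tending to zero, however slowly. In
particular, an estimator which is efficient for all of Dachian's shapes with a
zero must lose the rate for some intensity equivalent to a pure power.
\end{abstract}

\section{Introduction}

Inhomogeneous Poisson processes are a standard model for streams of events,
and a basic task is to locate a distinguished point of the intensity. Suppose
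that $n$ independent copies of a process with intensity $s(t-\theta)$ are
observed on $[0,T]$. The attainable precision depends on the local behaviour
of $s$. If the Fisher information is finite, the maximum likelihood estimator
(MLE) and the Bayesian estimators (BE) converge at the rate $\sqrt n$. If $s$
has a jump, the rate is $n$ (see Kutoyants~\cite{Kut} for both cases). A cusp
of order $p\in(0,1/2)$ on a positive background gives the rate $n^{1/(2p+1)}$
(Dachian~\cite{D03}).

We are concerned with the singularities studied by Dachian in~\cite{D}, where
$s$ is positive off the origin and
\begin{equation}\label{old}
s=\sigma+\psi,\qquad
\sigma(x)=\begin{cases}a|x|^p,&x<0,\\ b|x|^p,&x>0.\end{cases}
\end{equation}
Here $a,b>0$ and $\psi$ is H\"older of some order $\mu>(p+1)/2$. Either
$0<p<1$ and $\psi(0)=0$ (a $0$-type singularity, or \emph{zero}), or $-1<p<0$
(an $\infty$-type singularity, or \emph{pole}). The main theorem of~\cite{D}
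says that the error of the BE, multiplied by $n^{1/(p+1)}$, converges in law
and with all moments to a variable $\zeta$, and that $\eb\zeta^2$ is the local
asymptotic minimax risk. For a zero, the MLE has another limit $\xi$.

These estimators are computed from $s$, so they require $p$, $a$, $b$ and the
whole function $\psi$. We remove this requirement. We also replace~\eqref{old}
by regular variation of $s$ at the origin, with no continuity assumption, and
find where adaptation stops being possible.

If $s$ has the form~\eqref{old}, one explicit estimator, which uses no
information about $s$, has all the properties proved for the BE in~\cite{D}.
A second one has those of the MLE.

If $s$ has a pole, the first estimator keeps these properties under regular
variation alone.

If $s$ has a zero, both estimators keep them as soon as some bound on the
remainder in the regular variation is fixed in advance. The bound may tend to
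zero arbitrarily slowly, and it cannot be dispensed with. For every estimator
which is efficient on the class~\eqref{old}, there is a shape $s\sim\sigma$,
smooth off the origin, at which its normalized error diverges along a
subsequence for almost every $\theta$.

Let us compare this with what is known for i.i.d.\ samples. The theory for a
known density with such singularities is due to Ibragimov and
Khasminskii~\cite[Chapter~6]{IKh}. For a singularity at an endpoint of the
support, Janssen and Reiss~\cite{JR} and Marohn~\cite{Mar} showed that the
nearest observations are asymptotically sufficient, and Smith~\cite{Smi}
studied the MLE with finitely many nuisance parameters. For an interior pole,
the leave-one-out likelihood of Podg\'orski and Wallin~\cite{PW} attains every
rate $n^\beta$ with $\beta<1/(p+1)$. Adaptation to an unknown symmetric
density is classical in the regular case (Stone~\cite{Sto}). For non-regular
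symmetric densities under shape constraints, Compton and Valiant~\cite{CV}
obtain the known-shape rate up to logarithms, and Wang and Gao~\cite{WG} up to
constants. We know of no earlier result giving the exact known-shape risk for
an interior zero or pole of unknown shape, or the difference between zeros and
poles described above.

As in~\cite{D}, we follow the plan of Ibragimov and Khasminskii: convergence
of a normalized random function, together with bounds on its tails. Their
general theorems do not apply directly, since our random function is not a
likelihood ratio and contains estimated parameters. Other borrowed ideas are
Pitman's estimator~\cite{Pit}, the localization of information found
in~\cite{JR}, the estimation of an index by a ratio of counts (familiar from
extreme value theory), and the classical gliding hump construction.

\section{Main results}

We observe $n$ independent Poisson processes on $[0,T]$ with intensity
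$s(t-\theta)$, where $\theta$ lies in an open interval $\Theta\subseteq(0,T)$.
Their superposition $X$ is sufficient, so we regard estimators as (possibly
randomized) functions of $X$. Point processes are identified with their sets
of points.

Let $p\in(-1,0)\cup(0,1)$, let $\sigma$ be as in~\eqref{old}, and put
$\nu=1/(p+1)$ and $\rho=a/b$. A \emph{shape} of order $p$ is a positive
measurable function $s=\sigma\ell$ on $[-T,T]\setminus\{0\}$ such that
$\ln\ell$ is bounded outside each neighbourhood of $0$ and
$$
\omega_s(h)=\sup\bigl\{|\ln\ell(x)-\ln\ell(y)|:\
0<|x|\le|y|\le\min(2|x|,h)\bigr\}\longrightarrow0\quad(h\downarrow0).
$$
By the uniform convergence theorem~\cite{BGT}, the last condition says exactly
that $s$ is regularly varying of index $p$ at $0+$ and that
$s(-x)/s(x)\to\rho$ as $x\downarrow0$. The functions~\eqref{old} are shapes
with $\ell(x)=1+O(|x|^c)$ for some $c>0$. Define $\varphi_n$ by
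$$
n\int_0^{\varphi_n}s(x)\,dx=\frac b{p+1}.
$$
Then $\varphi_n=n^{-\nu+o(1)}$, and $\varphi_n\sim n^{-\nu}$ if
$\ell(x)\to1$ as $x\to0$.

Let $Y$ be a Poisson process on $\RR$ with intensity $\sigma$, and let
$\pi(dz)=Y(dz)-\sigma(z)\,dz$. Put
\begin{align}
f(z,u)&=\ln\frac{\sigma(z-u)}{\sigma(z)}
=p\ln\Bigl|1-\frac uz\Bigr|+\sign(u)\,\ind_{\{0<z/u<1\}}\ln\rho,\label{f}\\
Z(u)&=\exp\Bigl\{\int f(z,u)\,\pi(dz)
-\int\bigl(e^{f(z,u)}-1-f(z,u)\bigr)\sigma(z)\,dz\Bigr\}.\notag
\end{align}
This is the limit process of~\cite{D}. As there, let
$\zeta=\int uZ(u)\,du\big/\int Z(u)\,du$. For $p>0$ the process $Z$ has almost
surely a unique point of maximum (see~\cite[Section~2]{D}), denoted by $\xi$.

Our estimators depend on one tuning sequence $k=k_n\ge2$ and are built in
three steps. Ties are always resolved in favour of the leftmost candidate.

\smallskip\noindent\emph{Step 1: type and rough location.}
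The points of $X$ cut $[0,T]$ into gaps. Let $G$ be the length of the longest
one. If $G>n^{-1}\ln^2n$, we declare a zero and let $\theta^\circ$ be the
midpoint of this gap. Otherwise we declare a pole, divide $[0,T]$ into $n$
equal cells, and let $\theta^\circ$ be the midpoint of the cell containing the
most points.

\smallskip\noindent\emph{Step 2: order and asymmetry.}
Put $h_n=n^{-1/4}$. Let $N_0$, $N_1$, $N_2$ be one plus the number of points
of $X-\theta^\circ$ in $[-2h_n,-h_n]$, $[h_n,2h_n]$, $[2h_n,4h_n]$
respectively. Set
$$
\wh p=\log_2\frac{N_2}{N_1}-1,\qquad \wh\rho=\frac{N_0}{N_1},\qquad
\wh\sigma(x)=\bigl(\wh\rho\,\ind_{\{x<0\}}+\ind_{\{x>0\}}\bigr)|x|^{\wh p}.
$$

\noindent\emph{Step 3: a product in place of the likelihood.}
According to the declared type, put
\begin{align*}
\text{pole:}\quad&W=[0,T],&&J=[\theta^\circ-h_n,\ \theta^\circ+h_n],\\
\text{zero:}\quad&W=[\theta^\circ-\wh\rho^{\,-1/\wh p}kG,\ \theta^\circ+kG],
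&&J=[\theta^\circ-G\ln k,\ \theta^\circ+G\ln k].
\end{align*}
Define
$$
L(\vartheta)=\prod_{t\in X\cap W}\wh\sigma(t-\vartheta),\qquad
\theta_n^*=\frac{\int_J\vartheta\,L(\vartheta)\,d\vartheta}
{\int_JL(\vartheta)\,d\vartheta}.
$$
Let $\wh\theta_n$ be the maximizer of $L$ on $J$ if a zero is declared, and
$\theta^\circ$ otherwise. We say that the construction \emph{fails} if
$J\not\subset[0,T]$, or if $\wh p$ is outside the interval $(-1,0)$ or $(0,1)$
of the declared type. In that case both estimators are set equal to
$\theta^\circ$.

\smallskip
We first extend the lower bound of~\cite{D}. Some condition is needed for it,
since a known jump of $s$ away from the origin can be located to within
$O(1/n)$. We use
\begin{equation}\label{H}
\lim_{A\to\infty}\ \limsup_{h\to0}\ \frac1{|h|\,s(|h|)}
\int_{A|h|<|x|<T-|h|}\bigl(\sqrt{s(x-h)}-\sqrt{s(x)}\,\bigr)^2dx=0.
\end{equation}
This holds for the shapes~\eqref{old}, and for differentiable shapes with
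$|xs'(x)|\le Cs(x)$ (Lemma~\ref{Ltrue}). It is not needed for the upper
bounds.

\begin{theorem}\label{T1}
If the shape $s$ satisfies~\eqref{H}, then for every compact interval
$\KK\subset\Theta$ of positive length
$$
\liminf_{n\to\infty}\ \inf_{\adh\theta_n}\ \frac1{|\KK|}\int_\KK
\varphi_n^{-2}\,\eb_{\theta,s}(\adh\theta_n-\theta)^2\,d\theta\ge\eb\zeta^2.
$$
The infimum is over all estimators, including those which use $s$.
\end{theorem}

\begin{definition}
An estimator $\adh\theta_n$ is \emph{adaptive at} $s$ if for every compact
$\KK\subset\Theta$
$$
\limsup_{n\to\infty}\ \sup_{\theta\in\KK}\
\varphi_n^{-2}\,\eb_{\theta,s}(\adh\theta_n-\theta)^2\le\eb\zeta^2.
$$
\end{definition}

Under~\eqref{H}, this means asymptotic efficiency in the model where $s$ is
known. Put $\varepsilon_n=\omega_s(n^{-1/5})+n^{-1/5}$.

\begin{theorem}\label{T2}
Let $s$ be any shape. If $p>0$, assume that
\begin{equation}\label{k}
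k_n\to\infty\qquad\text{and}\qquad k_n^2\,\varepsilon_n=O(1).
\end{equation}
Then, uniformly in $\theta$ on compact subsets of $\Theta$,
\begin{itemize}
\item $(\theta_n^*-\theta)/\varphi_n\Longrightarrow\zeta$;
\item $\eb_{\theta,s}|(\theta_n^*-\theta)/\varphi_n|^r\to\eb|\zeta|^r$ for
every $r>0$.
\end{itemize}
In particular, $\theta_n^*$ is consistent and adaptive at $s$.
\end{theorem}

\begin{theorem}\label{T3}
If $p>0$ and~\eqref{k} holds, the two convergences of Theorem~\ref{T2} hold
with $\wh\theta_n$ and $\xi$ in place of $\theta_n^*$ and $\zeta$.
\end{theorem}

The single choice $k_n=2+\sqrt{\ln n}$ covers all poles, and all zeros with
$\omega_s(h)=O(1/|\ln h|)$. These include every shape~\eqref{old}, and also
logarithmic factors $\ell(x)=|\ln|x||^\beta$ near the origin.

The next theorem shows that no estimator covers all zeros. A \emph{modulus} is
a positive nondecreasing function $w$ on $(0,T]$ with $w(0+)=0$. The symbol
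$O(w)$ refers to $h\downarrow0$.

\begin{theorem}\label{T4}
Fix $p\in(0,1)$ and $a,b>0$. Suppose that $\adh\theta_n$ is adaptive at every
shape which is $C^\infty$ off the origin and equals $\sigma$ near the origin.
Then there is a modulus $w_0$ with the following property. For every modulus
$w$ which is not $O(w_0)$, there are a shape $s=\sigma\ell$ and integers
$n_j\to\infty$ such that
\begin{itemize}
\item $\omega_s\le w$, the function $\ell$ is $C^\infty$ off the origin, and
$\ell(x)\to1$, $x\ell'(x)\to0$ as $x\to0$;
\item for almost every $\theta\in\Theta$, we have
$n_j^{1/(p+1)}(\adh\theta_{n_j}-\theta)\to-\infty$ in
$\pb_{\theta,s}$-probability.
\end{itemize}
\end{theorem}

One can always take $w=\sqrt{w_0}$. The resulting shape satisfies~\eqref{H},
and by Theorem~\ref{T2} some other estimator is efficient at it.

\begin{corollary}
Let $\mathcal W$ be a nonempty family of moduli. Consider the shapes of order
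$p$ such that $\omega_s=O(w)$ for some $w\in\mathcal W$. An estimator adaptive
at all of them exists if and only if either $p<0$, or there is a modulus $w_0$
such that $w=O(w_0)$ for every $w\in\mathcal W$.
\end{corollary}

Necessity follows from Theorem~\ref{T4}. Sufficiency is Theorem~\ref{T2} with
$k_n=2+(w_0(n^{-1/5})+n^{-1/5})^{-1/2}$, a choice which does not involve $p$.

\medskip
The proofs rest on six lemmas, established in the next section. To obtain
uniformity, we let $\theta=\theta_n$ be an arbitrary sequence in a compact
$\KK\subset\Theta$. Throughout, $n$ is large, and $C,c$ are positive constants
which may change from line to line but do not depend on $n$ or $\theta$. An
event is \emph{overwhelming} if its complement has probability $O(n^{-r})$ for
every $r$. The normalized errors of our estimators never exceed $T/\varphi_n$,
so such complements do not affect the limits of moments.

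The process $Y_n=(X-\theta)/\varphi_n$ has intensity
$s_n(z)=n\varphi_ns(\varphi_nz)$ on the rescaled observation interval, and
intensity zero elsewhere. We realize $Y$ and all the $Y_n$ on one space, as
the abscissae of the points of one unit-rate Poisson process on
$\RR\times(0,\infty)$ lying under the graphs of their intensities. Put
\begin{gather*}
u^\circ=\frac{\theta^\circ-\theta}{\varphi_n},\qquad g=\frac G{\varphi_n},
\qquad J_n=\frac{J-\theta}{\varphi_n},\qquad
u_n^*=\frac{\theta_n^*-\theta}{\varphi_n},\\
Z_n^*(u)=\frac{L(\theta+\varphi_nu)}{L(\theta)}\,\ind_{J_n}(u).
\end{gather*}
Unless the construction fails, $u_n^*=\int uZ_n^*\big/\int Z_n^*$.

\begin{lemma}\label{Lpre}
On an overwhelming event the declared type is correct,
$|\theta^\circ-\theta|\le n^{-1/2}$, and
$|\wh p-p|+|\ln(\wh\rho/\rho)|\le C\varepsilon_n$. If $p>0$, then $u^\circ$,
$g$ and $1/g$ are bounded in every $L^r$.
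\end{lemma}

\begin{lemma}\label{Lpole}
Let $p<0$ and $\gamma=(p+1)/2$. Then $\int_{-U}^U|Z_n^*-Z|\to0$ in probability
for every $U$. There are overwhelming events $\Omega_n$, on which the
construction does not fail, such that
$$
\eb\,\ind_{\Omega_n}\Bigl(\int e^{c|u|^\gamma}Z_n^*(u)\,du\Bigr)^{1/2}\le C
$$
and $\ind_{\Omega_n}\int_0^1|\ln Z_n^*|$ is bounded in every $L^r$.
\end{lemma}

\begin{lemma}\label{Llim}
Let $p>0$. There is a nonincreasing random function $Q$ with
$\eb Q(A)\le CA^{(p-1)/2}$ such that almost surely, for all $A_\pm\ge A\ge1$
and $|u|\le A/2$,
\begin{equation}\label{prod}
\prod_{z\in Y\cap[-A_-,A_+]}e^{f(z,u)}=Z(u)e^D,\quad
|D|\le|u|\,|aA_-^p-bA_+^p|+(1+u^2)Q(A).
\end{equation}
The process $Z$ is continuous, and $\int_0^1|\ln Z|$ has all moments. For some
$c_0>0$ the variable $V=\sup_ue^{c_0|u|^{p+1}}Z(u)\ge1$ satisfies
$\eb\sqrt V<\infty$.
\end{lemma}

\begin{lemma}\label{Lzero}
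Let $p>0$, assume~\eqref{k}, and put $\lambda=\wh p/p$. There are events
$\Omega_n$ of probability at least $1-Ck^{-c}$ on which the construction does
not fail, $|\lambda-1|\le C\varepsilon_n$, and
$$
Z_n^*(u)=Z(u)^\lambda e^{D_n(u)},\qquad|D_n(u)|\le Ck^{-c},\qquad u\in J_n.
$$
\end{lemma}

For the next lemma, fix a nonzero $C^\infty$ function $\chi$ with
$0\le\chi\le1$ and support in $(1,2)$.

\begin{lemma}\label{Lbump}
Let $p>0$. Let $Y'$ be a Poisson process with intensity
$\delta\sigma(z)\chi(z/A)$, independent of $Y$. Put
$Z'(u)=Z(u)\prod_{z\in Y'}e^{f(z,u)}$ and $\zeta'=\int uZ'\big/\int Z'$. For
every sufficiently small fixed $\delta>0$, we have $\zeta'\to-\infty$ in
probability as $A\to\infty$.
\end{lemma}

\begin{lemma}\label{Ltrue}
Condition~\eqref{H} holds for the shapes~\eqref{old} and for differentiable
shapes with $|xs'(x)|\le Cs(x)$. Under~\eqref{H}, the likelihood ratio
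$Z_n(u)=d\pb_{\theta+\varphi_nu,s}/d\pb_{\theta,s}$ satisfies
$\eb|Z_n(u)-Z(u)|\to0$ for every $u$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{T1}.}
Cut $\KK$ into pieces of length $U\varphi_n$ and discard the remainder. On
each piece, the average risk is minimized by the posterior mean for the
uniform prior. If $\theta$ divides the piece in the ratio $t:(1-t)$, the
normalized error of this posterior mean is $\int_IuZ_n\big/\int_IZ_n$, where
$I=[-tU,(1-t)U]$. By Lemma~\ref{Ltrue} it converges in probability to
$\zeta_{U,t}=\int_IuZ\big/\int_IZ$. Fatou's lemma, applied to the piece with
the smallest Bayes risk, gives the lower bound $\int_0^1\eb\zeta_{U,t}^2\,dt$.
Let $U\to\infty$ and apply Fatou's lemma again.\hfill$\square$

\bigskip\noindent\emph{Proof of Theorems~\ref{T2} and~\ref{T3}.}
For a function $\Phi\ge0$ and $c,\gamma>0$, put
$B=\ln^+\!\int e^{c|u|^\gamma}\Phi+\int_0^1|\ln\Phi|$. Jensen's inequality
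gives $\ln\int\Phi\ge-\int_0^1|\ln\Phi|$. Hence
$\int_{|u|>x}\Phi\big/\int\Phi\le\min(1,e^{B-cx^\gamma})$, and integration in
$x$ yields
\begin{equation}\label{jen}
\int|u|\Phi\Big/\int\Phi\le C(1+B)^{1/\gamma}.
\end{equation}

Let $p<0$. Lemma~\ref{Lpole} and Fatou's lemma show that
$\int e^{c|u|^\gamma}Z<\infty$, and then that
\begin{equation}\label{L1}
\int(1+|u|)\,|Z_n^*(u)-Z(u)|\,du\to0\quad\text{in probability}.
\end{equation}
Thus $u_n^*\to\zeta$ in probability. By~\eqref{jen} and Lemma~\ref{Lpole},
$u_n^*$ is bounded in every $L^r$, so all moments converge.

Let $p>0$. On the event $\Omega_n$ of Lemma~\ref{Lzero} we have
$\lambda\in[1/2,2]$ and $|D_n|\le1$. For such $\lambda$,
$$
Z(u)^\lambda\le V^2e^{-c_0|u|^{p+1}/2}.
$$
By Lemma~\ref{Lpre}, the interval $J_n=[u^\circ-g\ln k,\,u^\circ+g\ln k]$
contains any given compact set with probability tending to one. So
Lemma~\ref{Lzero} and dominated convergence give~\eqref{L1}. Since $Z$ is
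bounded and vanishes at infinity, also $\sup|Z_n^*-Z|\to0$ in probability.
Therefore $u_n^*\to\zeta$ and $\wh u_n=(\wh\theta_n-\theta)/\varphi_n\to\xi$
in probability.

It remains to bound the moments. By~\eqref{jen} and Lemma~\ref{Llim}, the
variable $M=\sup_{1/2\le\lambda\le2}\int|u|Z^\lambda\big/\int Z^\lambda$ has
all moments. Restricting a distribution to an interval centred at $u^\circ$
cannot increase the mean of $|u-u^\circ|$. So on $\Omega_n$
$$
|u_n^*-u^\circ|\le
e^2\,\frac{\int_{J_n}|u-u^\circ|Z^\lambda}{\int_{J_n}Z^\lambda}
\le e^2(M+|u^\circ|).
$$
Still on $\Omega_n$, if $0\in J_n$, then $Z_n^*(\wh u_n)\ge1$, whence
$c_0|\wh u_n|^{p+1}\le2+\ln V$. If $0\notin J_n$, then
$|\wh u_n|\le2|u^\circ|$. Outside $\Omega_n$, provided that a zero is
declared, both normalized errors are at most $|u^\circ|+g\ln k$. By the
Cauchy--Schwarz inequality this contributes $O(k^{-c}\ln^rk)$ to the $r$-th
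moment. Thus $u_n^*$ and $\wh u_n$ are bounded in every $L^r$.\hfill$\square$

\bigskip\noindent\emph{Proof of Theorem~\ref{T4}.}
For positive integers $i,m$ let $\beta_{i,m}(x)=i^{-1}\sigma(x)\chi(2^mx)$.
Let $\mathcal D$ be the countable set of shapes obtained by adding finitely
many such bumps to $\sigma$. Choose compact intervals $\KK_i\uparrow\Theta$ of
positive length, and write $\pb^i_s$ for probability when $\theta$ is uniform
on $\KK_i$. Let $i_0$ be such that Lemma~\ref{Lbump} applies to all
$\delta\le1/i_0$.

We claim that for $s\in\mathcal D$ and $i\ge i_0$ there is $m(s,i)$ such that,
for every $m\ge m(s,i)$,
\begin{equation}\label{claim}
\pb^i_{s+\beta_{i,m}}\bigl(n^\nu(\adh\theta_n-\theta)>-i\bigr)\le1/i
\qquad\text{for some }n\ge i.
\end{equation}

Indeed, $\varphi_n=n^{-\nu}$ for $s\in\mathcal D$ and large $n$. Let
$\wt\theta_n$ be the posterior mean under $\pb_s^i$. Adaptivity and
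Theorem~\ref{T1} give
$$
\eb_s^i(\adh\theta_n-\wt\theta_n)^2
=\eb_s^i(\adh\theta_n-\theta)^2-\eb_s^i(\wt\theta_n-\theta)^2=o(n^{-2\nu}).
$$
The same holds for $\theta_n^*$ with $k_n=2+\sqrt{\ln n}$. We have shown that
$u_n^*\to\zeta$ in probability, so
\begin{equation}\label{equiv}
n^\nu(\adh\theta_n-\theta)-\zeta\to0\quad\text{in $\pb_s^i$-probability}.
\end{equation}
Here $\zeta$ is a measurable function of $Y$, because by~\eqref{prod} $Z$ is
the limit of the products over $Y\cap[-\rho^{-1/p}A,A]$ as $A\to\infty$. The
value of this function at $Y\cup Y'$ is $\zeta'$.

Apply Lemma~\ref{Lbump} with $\delta=1/i$, and choose $A_0\ge1$ such that
$\pb(\zeta'>-i-1)\le1/(2i)$ for all $A\ge A_0$. Given $m$, put
$n=\lceil(2^mA_0)^{p+1}\rceil$ and $A=2^{-m}n^\nu\in[A_0,2A_0]$. For large
$m$, the process $Y_n\cup Y'$ is the rescaled observation under
$s+\beta_{i,m}$. Moreover, $Y_n$ and $Y$ then have the same restriction to
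$[A,2A]$, independent of $\theta$ and of their other points. So the law of
$(\theta,Y_n\cup Y',Y\cup Y')$ has a density with respect to that of
$(\theta,Y_n,Y)$, whose second moment is
$$
\exp\Bigl\{i^{-2}\int\sigma(z)\chi^2(z/A)\,dz\Bigr\}.
$$
This is bounded in $m$. By~\eqref{equiv} and the Cauchy--Schwarz inequality,
$n^\nu(\adh\theta_n-\theta)-\zeta'\to0$ in probability under $s+\beta_{i,m}$
as $m\to\infty$. This proves~\eqref{claim}.

Enumerate $\mathcal D$. Choose a strictly increasing sequence of integers
$(m_i)_{i\ge i_0}$ such that $m_i\ge m(s,i)$ for the first $i$ elements $s$ of
$\mathcal D$. Define $w_0=1/i$ on $(2^{-m_{i+1}},2^{-m_i}]$, and $w_0=1$ for
larger arguments. Let $w$ be a modulus which is not $O(w_0)$. Since $w_0$ is
constant on each interval $(2^{-m-1},2^{-m}]$, we have
$w(2^{-m})\ge w_0(2^{-m})$ for infinitely many $m$.

Start from $s^{(0)}=\sigma$ and $n_0=1$. At step $j\ge1$ take such an $m$,
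larger than those used before, and define $i$ by $w_0(2^{-m})=1/i$. We take
$m$ so large that $s^{(j-1)}$ is among the first $i$ elements of $\mathcal D$
and
$$
i>\max(2^j,n_{j-1}),\qquad
n_{j-1}\int_0^{2^{1-m}}\sigma(x)\,dx\le2^{-j}.
$$
Put $i_j=i$ and $s^{(j)}=s^{(j-1)}+\beta_{i,m}$, and let $n_j$ be the integer
given by~\eqref{claim}.

The bumps have disjoint supports, and their relative heights $1/i_j$ tend to
zero. The bump added at step $j$ lies to the right of $2^{-m}$, and
$1/i_j\le w(2^{-m})$. Hence $s=\lim s^{(j)}$ has the properties in the first
item of the theorem. For $n=n_j$, the total variation distance between the
laws of the observations under $s$ and $s^{(j)}$ is at most
$n_j\int(s-s^{(j)})\le2^{-j}$. Therefore
$$
\int_{\KK_{i_j}}\pb_{\theta,s}
\bigl(n_j^\nu(\adh\theta_{n_j}-\theta)>-2^j\bigr)\,d\theta\le2^{1-j}\,T.
$$
These bounds are summable, so the integrand tends to zero for almost every
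$\theta\in\Theta$.\hfill$\square$

\section{Proofs of the Lemmas}

We use the following standard facts~\cite{Kut,Tak}. For a Poisson process with
intensity $\alpha$, we have $\eb\prod\phi(z)=\exp\int(\phi-1)\alpha$, and the
$j$-th cumulant of $\sum\phi(z)$ is $\int\phi^j\alpha$, whenever these
integrals converge absolutely. If two positive intensities satisfy
$H^2=\int(\sqrt{\alpha_1}-\sqrt{\alpha_2}\,)^2<\infty$, the corresponding laws
are equivalent and have Hellinger affinity $e^{-H^2/2}$. Since $|p|<1$,
scaling gives
$$
\int\bigl(\sqrt{\sigma(z-u)}-\sqrt{\sigma(z-v)}\,\bigr)^2dz
=2\Gamma|u-v|^{p+1},\qquad0<\Gamma<\infty.
$$
So $Z(u)$ is the density of the law of $Y+u$ with respect to that of $Y$, and
\begin{equation}\label{hell}
\eb\sqrt{Z(u)Z(v)}=e^{-\Gamma|u-v|^{p+1}}.
\end{equation}

Next we record some consequences of regular variation. Put
$\langle z\rangle=\max(|z|,1/|z|)$. Passing from $x$ to $y$ by factors of at
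most two, we get
\begin{equation}\label{chain}
|\ln\ell(x)-\ln\ell(y)|\le\omega_s(h)\bigl(1+\log_2\langle x/y\rangle\bigr),
\qquad0<|x|,|y|\le h.
\end{equation}
As $\ln\ell$ is bounded away from the origin, this gives Potter's bound: for
each $\delta>0$ and all $x,y$,
\begin{equation}\label{pot}
\ell(x)/\ell(y)\le C_\delta\langle x/y\rangle^\delta.
\end{equation}
Write $s_n=\sigma\ell_n$. The definition of $\varphi_n$ reads
$\int_0^1\sigma\ell_n=\int_0^1\sigma$, so~\eqref{chain} implies
$|\ln\ell_n(1)|\le C\omega_s(\varphi_n)$. Hence $\ell_n\to1$ pointwise and
\begin{equation}\label{potn}
c_\delta\langle z\rangle^{-\delta}\le\ell_n(z)
\le C_\delta\langle z\rangle^\delta.
\end{equation}
Using also~\eqref{chain} and $|\ell_n-1|\le|\ln\ell_n|\max(1,\ell_n)$, we
obtain for $1\le A\le n^{-1/5}/\varphi_n$
\begin{equation}\label{tv}
\pb\bigl(Y_n\ne Y\text{ on }[-A,A]\bigr)\le\int_{-A}^A|s_n-\sigma|
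\le C_\delta\,\varepsilon_nA^{p+1+\delta}.
\end{equation}

\bigskip\noindent\emph{Proof of Lemma~\ref{Lpre}.}
First let $p>0$. The number $N$ of points of $Y_n$ in $[0,1]$ is Poisson with
mean $b/(p+1)$, and $1/g\le N+1$. This bounds the moments of $1/g$. Since
$n\varphi_n\ge n^c$, it also shows that a zero is declared on an overwhelming
event.

Let $R$ be the larger of the absolute values of the endpoints of the rescaled
longest gap. Then $g\le2R$, and $|u^\circ|\le R$ if a zero is declared.
Suppose that $2\le x\le R<2x$ and $g\ge y$, where $y=x^{-p/4}$. Then the gap
contains an open cell of the grid $(y/2)\mathbb Z$ lying in
$\{x/2\le|z|\le2x\}$. There are at most $Cx^2$ such cells in the rescaled
observation interval. By~\eqref{potn}, each has mean count at least
$cyx^{p/2}$. Thus
$$
\pb(x\le R<2x)\le\pb(N+1>x^{p/4})+Cx^2\exp(-cx^{p/4}),
$$
and $R$ is bounded in every $L^r$. As $n^{-1/2}/\varphi_n\ge n^c$, the event
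$|\theta^\circ-\theta|\le n^{-1/2}$ is overwhelming.

Now let $p<0$. Then $s\ge c$, so $\pb(G>n^{-1}\ln^2n)\le Cne^{-c\ln^2n}$.
By~\eqref{pot}, the cell containing $\theta$ has mean count at least
$n^{|p|+o(1)}$. Each cell whose midpoint is farther than $n^{-1/2}$ from
$\theta$ has mean count at most $n^{|p|/2+o(1)}$. By Chernoff's bound, on an
overwhelming event the first cell has more than $n^{3|p|/4}$ points and all
the distant ones have fewer. Again $|\theta^\circ-\theta|\le n^{-1/2}$.

In both cases, let $I_0,I_1,I_2$ be the intervals of Step~2. When
$|\theta^\circ-\theta|\le n^{-1/2}=h_n^2$, the number $N_i-1$ lies between the
counts of $X-\theta$ in two deterministic intervals, obtained by shrinking and
by enlarging $I_i$ by $h_n^2$ at each end. By~\eqref{chain}, both counts have
mean
$$
n\,\ell(h_n)\bigl(1+O(\varepsilon_n)\bigr)\int_{I_i}\sigma\ \ge\ n^{1/2}.
$$
By Bernstein's inequality, their relative deviations are at most $n^{-1/5}$ on
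an overwhelming event. The three integrals are in the proportion
$\rho:1:2^{p+1}$, which gives the bounds on $\wh p$ and
$\wh\rho$.\hfill$\square$

\bigskip\noindent\emph{Proof of Lemma~\ref{Lpole}.}
For $p<0$ we have $\int|f|\sigma<\infty$ and
$\int(\sigma(z-u)-\sigma(z))\,dz=0$. Hence
\begin{equation}\label{neg}
Z(u)=\prod_{z\in Y}e^{f(z,u)},\qquad
\int\bigl(e^{f(y,\pm1)/2}-1\bigr)\sigma(y)\,dy=-\Gamma.
\end{equation}
Let $\wh f$ be given by~\eqref{f} with $\wh p,\wh\rho$ in place of $p,\rho$.
Put $\delta=\min(|p|,1+p)/4$ and, for $0<\tau\le\delta$,
$$
q(z,u)=\bigl|\ln|1-u/z|\bigr|+\ind_{\{0<z/u<1\}},\quad F_\tau=f+\tau q,\quad
\adh Z_n(u)=\prod_{z\in Y_n}e^{F_\tau(z,u)}.
$$
The number $\tau$ will be fixed below. Let $\Omega_n$ be the event of
Lemma~\ref{Lpre}. On it, for large $n$, the construction does not fail and
$|\wh f-f|\le\tau q$, so that $Z_n^*\le\adh Z_n$ and $|\wh f|\le Cq$. Also,
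$J_n$ contains $\{|u|\le h_n/(2\varphi_n)\}$ and is contained in
$\{|u|\le2h_n/\varphi_n\}$.

\emph{Local convergence.} Fix $A\ge\max(1,2U)$. By~\eqref{tv}, $Y_n=Y$ on
$[-A,A]$ with probability tending to one. The product of $e^{F_\delta(z,u)}$
over $Y\cap[-A,A]$ is integrable in $u\in[-U,U]$, because the points are
distinct and $p-\delta>-1$. By dominated convergence, the product of
$e^{\wh f}$ over these points converges in probability, in $L^1[-U,U]$, to
that of $e^f$. The other points contribute at most $CU\sum_{|z|>A}|z|^{-1}$ in
absolute value to $\ln Z_n^*(u)$ and to $\ln Z(u)$. By~\eqref{potn}, this
bound has mean at most $CUA^{p+\delta}$ for both $Y_n$ and $Y$. Letting
$A\to\infty$ proves the first assertion.

\emph{Scaling.} The functions $f$ and $q$ do not change when $z$ and $u$ are
divided by $x>0$. For $0<x\le2h_n/\varphi_n$, the process $Y_n/x$ has
intensity $\Lambda_x\sigma(y)l_x(y)$, where
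$$
\Lambda_x=x^{p+1}\ell_n(x),\qquad
l_x(y)=\frac{\ell(\varphi_nxy)}{\ell(\varphi_nx)}\,
\ind_{\{\theta+\varphi_nxy\in[0,T]\}}.
$$
By~\eqref{pot}, $l_x(y)\le C\langle y\rangle^\delta$. By~\eqref{chain},
$l_x(y)\to1$ for each $y\ne0$, uniformly in $x$. By~\eqref{potn},
$\Lambda_x\le C$ for $x\le1$ and $\Lambda_x\ge cx^\gamma$ for $x\ge1$.

\emph{The range $|u|\le1$.} The functions $q(y,\pm1)^j$, $j\ge1$, and
$e^{F_\tau(y,\pm1)}-1$ are integrable against
$\sigma(y)\langle y\rangle^\delta$. At infinity this holds because they are
$O(1/|y|)$ and $p+\delta<0$. Scaling with $x=|u|$ shows that $\eb\adh Z_n(u)$
and each cumulant of $\sum_{z\in Y_n}q(z,u)$ are bounded uniformly in
$|u|\le1$. This gives the assertion on $\int_0^1|\ln Z_n^*|$, as well as
$\eb\int_{-1}^1\adh Z_n\le C$.

\emph{The range $u\ge1$.} We treat separately the points close to $u$, which
create poles of $\adh Z_n$, and the others. Put
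$$
H_\tau(y)=\Bigl(\sup_{1\le v\le1+\tau}e^{F_\tau(y,v)/2}-1\Bigr)
\ind_{\{|y-1|>2\tau\}}.
$$
For $v$ and $y$ in these ranges, $|y-v|\ge|y-1|/2$ and
$e^{F_\tau(y,v)}\le C\max(1,|y|/|y-v|)$. If $|y|\ge3$, then also
$|F_\tau(y,v)|\le C/|y|$. So, uniformly in $\tau$,
$$
|H_\tau(y)|\le C\min\bigl(|y-1|^{-1/2},\,|y-1|^{-1}\bigr),
$$
and this bound is integrable against $\sigma(y)\langle y\rangle^\delta$. By
dominated convergence and~\eqref{neg}, $\int H_\tau\sigma\to-\Gamma$ as
$\tau\to0$. Furthermore, for $1\le v\le1+\tau$,
$$
\int_{|y-1|\le2\tau}e^{F_\tau(y,v)}\sigma(y)l_x(y)\,dy\le C\tau^{p+1-\delta}.
$$
Fix $\tau$ such that the last bound is at most $\Gamma/2$ and
$\int H_\tau\sigma<-\Gamma/2$. By dominated convergence again,
$\int H_\tau\sigma l_x\le-\Gamma/2$ for large $n$, uniformly in $x$.

For $u\in[x,(1+\tau)x]$, split $\adh Z_n(u)$ into the product over
$|z/x-1|>2\tau$ and the product over the remaining points. The two are
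independent. In the first we bound each factor by its supremum in $u$. To the
integral of the second we apply Jensen's inequality. For
$1\le x\le2h_n/\varphi_n$ this gives
$$
\eb\Bigl(\int_x^{(1+\tau)x}\adh Z_n(u)\,du\Bigr)^{1/2}
\le e^{-\Gamma\Lambda_x/2}\bigl(\tau x\,e^{\Gamma\Lambda_x/2}\bigr)^{1/2}
\le\sqrt x\,e^{-c_1x^\gamma}
$$
with some $c_1>0$. The range $u\le-1$ is symmetric. Take $c<c_1$, multiply by
$\exp\{c(1+\tau)^\gamma x^\gamma/2\}$, and sum over
$x=(1+\tau)^j\le2h_n/\varphi_n$, $j\ge0$. Since the square root is
subadditive, the remaining assertion follows.\hfill$\square$

\bigskip\noindent\emph{Proof of Lemma~\ref{Llim}.}
The integrals $M_\pm(x)=\int_{\pm z>x}z^{-1}\pi(dz)$, $x\ge1$, are tails of
martingales bounded in $L^2$, because $p<1$. Put
$$
Q(A)=C\Bigl(\sup_{x\ge A}|M_+(x)|+\sup_{x\ge A}|M_-(x)|
+\sum_{z\in Y,\,|z|\ge A}z^{-2}+A^{p-1}\Bigr).
$$
Doob's inequality gives $\eb Q(A)\le CA^{(p-1)/2}$. For $|z|\ge2|u|$ we have
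$f(z,u)=-pu/z+O(u^2/z^2)$. So the improper integral in the definition of $Z$
converges at infinity for all $u$ simultaneously, and we use this version
of~$Z$.

With $I=[-A_-,A_+]$, the identity in~\eqref{prod} holds for
$$
D=\int_I\bigl(\sigma(z-u)-\sigma(z)\bigr)dz-\int_{I^c}f\,d\pi
+\int_{I^c}(e^f-1-f)\sigma\,dz.
$$
By Taylor's formula the first term is $u(aA_-^p-bA_+^p)+O(u^2A^{p-1})$. The
expansion of $f$ bounds the other two terms and proves~\eqref{prod}. Taking
$aA_-^p=bA_+^p\to\infty$ exhibits $Z$ as a locally uniform limit of continuous
functions.

By scaling, each cumulant of $\ln Z(u)$, $u>0$, is a finite constant times
$u^{p+1}$. Hence $\int_0^1|\ln Z|$ has all moments.

Finally, \eqref{hell} gives $\eb\sqrt{Z(u)}=e^{-\Gamma|u|^{p+1}}$ and
$\eb(\sqrt{Z(u)}-\sqrt{Z(v)}\,)^2\le2\Gamma|u-v|^{p+1}$. Let $I$ now be a unit
interval at distance $x$ from the origin. The largest increment of $\sqrt Z$
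between neighbouring points of the grid of step $2^{-j}$ on $I$ has mean at
most $C2^{-jp/2}$. Dyadic chaining from any level $m\ge0$ gives
$$
\eb\sup_I\sqrt Z\le(2^m+1)e^{-\Gamma x^{p+1}}+C2^{-mp/2}.
$$
With $2^m$ of order $e^{\Gamma x^{p+1}/2}$, this is at most
$Ce^{-p\Gamma x^{p+1}/4}$. Summing over consecutive unit intervals shows that
$\eb\sqrt V<\infty$ for small $c_0$.\hfill$\square$

\bigskip\noindent\emph{Proof of Lemma~\ref{Lzero}.}
Put $\eta=(1-p)/20$. Let $\Omega_n$ be the intersection of the event of
Lemma~\ref{Lpre} with the following four events:
\begin{itemize}
\item[(a)] $|u^\circ|$, $g$ and $1/g$ are at most $k^\eta$;
\item[(b)] $Y_n=Y$ on $[-k^{1+2\eta},k^{1+2\eta}]$;
\item[(c)] $Q(k^{1-2\eta})\le k^{-5\eta}$;
\item[(d)] $Y$ has at most $k$ points in $[-k^{2\eta},k^{2\eta}]$.
\end{itemize}
By~\eqref{k}, $\varepsilon_n\le Ck^{-2}$ and $k^2\le Cn^{1/5}$. Since
$\varphi_n\le n^{-1/2}$, we may use~\eqref{tv} with $\delta=\eta$. As
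$(1+2\eta)(p+1+\eta)\le2-15\eta$, (b) fails with probability $O(k^{-15\eta})$.
For (a), (c) and (d) we apply Markov's inequality. It suffices to recall
Lemma~\ref{Lpre}, to note that $\eb Q(k^{1-2\eta})\le Ck^{-9\eta}$, and that
the count in (d) has mean $O(k^{4\eta})$. Thus $\pb(\Omega_n^c)\le Ck^{-c}$.

On $\Omega_n$ we have $J_n\subset[-k^{2\eta},k^{2\eta}]$, and the construction
does not fail. The rescaled window $(W-\theta)/\varphi_n$ is $[-A_-,A_+]$,
where
$$
A_-=\wh\rho^{\,-1/\wh p}kg-u^\circ,\qquad A_+=kg+u^\circ.
$$
Both numbers lie in $[k^{1-2\eta},k^{1+2\eta}]$. The window was chosen so that
$a\wh\rho^{\,-p/\wh p}=b+O(\varepsilon_n)$, and therefore
$$
|aA_-^p-bA_+^p|\le C\varepsilon_n(kg)^p+C|u^\circ|(kg)^{p-1}\le Ck^{-5\eta}.
$$
By (b), (c) and~\eqref{prod}, the product of $e^{f(z,u)}$ over
$Y_n\cap[-A_-,A_+]$ equals $Z(u)\exp O(k^{-\eta})$, uniformly on $J_n$.

With $\wh f$ as in the proof of Lemma~\ref{Lpole}, the logarithmic terms
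cancel in the difference
$$
\wh f-\lambda f=\sign(u)\,\ind_{\{0<z/u<1\}}\,(\ln\wh\rho-\lambda\ln\rho).
$$
By (d), the sum of this difference over the points is
$O(k\varepsilon_n)=O(1/k)$, uniformly on $J_n$. The lemma
follows.\hfill$\square$

\bigskip\noindent\emph{Proof of Lemma~\ref{Lbump}.}
The points of $Y'$ lie in $[A,2A]$. With probability tending to one, their
number $N'$ satisfies $c\delta A^{p+1}\le N'\le C\delta A^{p+1}$, with $c,C$
independent of $\delta$. We work on this event and put
$\Pi(u)=\prod_{z\in Y'}e^{f(z,u)}$.

For $0\le u\le A$ we have $\Pi(u)\le1$. For $u>A$ each factor is at most
$\max(1,\rho)(u/A)^p$, so
$$
\ln\Pi(u)\le CN'u/A\le C\delta u^{p+1}\le c_0u^{p+1}/2
$$
if $\delta$ is small. For $u<0$, the function $\Pi(u)=\prod(1+|u|/z)^p\ge1$
increases with $|u|$. Hence, for fixed $U>0$,
$$
\int_{-U}^\infty(1+|u|)Z'\le CV\,\Pi(-U),\qquad
\int_{-\infty}^{-U}Z'\ge\Pi(-2U)\int_{-\infty}^{-2U}Z.
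$$
Since $p>0$, we have $N'/A\ge c\delta A^p\to\infty$, and so
$$
\frac{\Pi(-2U)}{\Pi(-U)}\ge\Bigl(1+\frac U{2A+U}\Bigr)^{pN'}\to\infty.
$$
Thus $\int_{-U}^\infty(1+|u|)Z'\big/\int Z'\to0$ in probability. This gives
$\zeta'\le-U+o_\pb(1)$, and $U$ is arbitrary.\hfill$\square$

\bigskip\noindent\emph{Proof of Lemma~\ref{Ltrue}.}
Let $A\ge2$. For the shapes~\eqref{old} we have $s(x)\asymp|x|^p$, and the
integrand in~\eqref{H} is at most $C(h^2|x|^{p-2}+|h|^{2\mu}|x|^{-p})$. The
normalized integral is then at most $CA^{p-1}+C|h|^{2\mu-p-1}$. If
$|xs'(x)|\le Cs(x)$, the integrand is at most $Ch^2s(x)/x^2$, and
by~\eqref{pot} the normalized integral is at most $CA^{(p-1)/2}$.
So~\eqref{H} holds in both cases.

Fix $u\ne0$. Write $Z_n(u)$ and $Z(u)$ as products of the likelihood ratios of
the restrictions to $[-A,A]$ and to its complement. The inner factor of
$Z_n(u)$ converges in probability to that of $Z(u)$, by~\eqref{tv} and because
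$s_n\to\sigma$ pointwise and locally in $L^1$. Its outer factor $R_n$
satisfies
$$
\eb\bigl(\sqrt{R_n}-1\bigr)^2\le
\int_{|z|>A}\bigl(\sqrt{s_n(z-u)}-\sqrt{s_n(z)}\,\bigr)^2dz,
$$
where the integral is restricted to the rescaled observation interval.
Apply~\eqref{H} with $h=\varphi_nu$, noting that $n|h|s(|h|)=|u|s_n(|u|)$ is
bounded. The right side tends to zero when $n\to\infty$ and then $A\to\infty$.
The same estimate applies to the outer factor of $Z(u)$. Hence
$Z_n(u)\to Z(u)$ in probability. Both variables have mean one, so Scheff\'e's
lemma gives convergence in $L^1$.\hfill$\square$

\section{Concluding remarks}

\noindent\textbf{1.}\quad
The obstruction in Theorem~\ref{T4} comes only from requiring the exact
constant. Write $\theta^*_{n,k}$ for our estimator with a fixed $k$. By
Lemma~\ref{Lpre} and Theorem~\ref{T2}, its normalized error has bounded
moments at every shape. Moreover, at every shape,
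$$
\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\KK}\
\bigl|\varphi_n^{-2}\,\eb_{\theta,s}(\theta^*_{n,k}-\theta)^2
-\eb\zeta^2\bigr|=0.
$$
Otherwise we could find $k^{(j)}\uparrow\infty$ and $n_j\uparrow\infty$ along
which the supremum stays away from zero and $(k^{(j)})^2\varepsilon_{n_j}\le1$.
The sequence $k_n=k^{(j)}$, $n_j\le n<n_{j+1}$, would then contradict
Theorem~\ref{T2}.

\bigskip\noindent\textbf{2.}\quad
Confidence intervals can be built without estimating $\varphi_n$. Under the
assumptions of Theorem~\ref{T2}, the central interval of mass $1-\alpha$ for
the density proportional to $L\ind_J$ covers $\theta$ with probability tending
to $1-\alpha$. Let $F$ be the distribution function with density $Z/\int Z$.
By~\eqref{L1}, it suffices to see that $F(0)$ is uniform on $[0,1]$. This is
the classical equivariance argument going back to Pitman~\cite{Pit}. We have
$F'(u)=Z(u)F'(0)$, and weighting by $Z(u)$ shifts $Y$, and hence $F$, by $u$.
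So for bounded measurable $\phi$
$$
\int_0^1\phi=\int\eb\bigl[Z(u)\phi(F(u))F'(0)\bigr]du
=\int\eb\bigl[\phi(F(0))F'(-u)\bigr]du=\eb\phi(F(0)).
$$

\bigskip\noindent\textbf{3.}\quad
Our limits are uniform in $\theta$ but are taken at a fixed shape, and the
exponents in~\eqref{k} are not optimized. The boundary orders $p=0$ and $p=1$
are not covered.

\end{document}
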